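# ON THE SIZE OF THE SET OF STATIONARY POINTS IN THE OPTIMAL CONTROL OF THE PARABOLIC OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well stationarity conditions can locate the solutions of a tracking-type control problem for the parabolic obstacle problem in $d$ space dimensions. The obstacle is $C^2$, the control is distributed and unconstrained, and the Tikhonov parameter $\alpha$ ranges over a bounded interval. If the obstacle is subharmonic, the strong stationarity system has exactly one solution. For every other obstacle and every large $M$, we construct an $L^\infty$-open set of desired states of size $O(M)$ for which the Bouligand stationary points have Hausdorff dimension at least $c(M/\alpha)^{(d+2)/2}$ in each neighborhood of some global minimizer. The objective values of the constructed points fill an interval, although each point is optimal in an $L^\infty$-ball of fixed radius. A matching upper bound shows that, at fixed small resolution, the worst-case $L^1$-entropy of the set of Bouligand stationary points has exactly the order $(M/\alpha)^{(d+2)/2}$. We also give $C^\infty$-data for which this set has infinite Hausdorff dimension.

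**Key words.** Parabolic obstacle problem, Optimal control, Bouligand stationarity, Strong stationarity, Hausdorff dimension, Metric entropy

**AMS subject classifications.** 35K85 41A46 49J40 49K20

## 1. Introduction.

We study the stationary points of the optimal control problem

$$
\left.\begin{aligned}
&\min_{u\in L^2(Q)}\ J(u):=\tfrac12\|y-y_d\|_{L^2(Q)}^2+\tfrac\alpha2\|u\|_{L^2(Q)}^2\\
&\ \text{s.t.}\quad \min(\partial_ty-\Delta y-u,\ y-\psi)=0\ \text{ in }Q:=(0,T)\times\Omega,\\
&\ \phantom{\text{s.t.}}\quad y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0.
\end{aligned}\right\}\tag{O}
$$

Our hypotheses are listed in Assumption 2.1. We show that the set of stationary points is a singleton for all $y_d$ if and only if $\Delta\psi\ge0$. In every other case, it can have arbitrarily large dimension near a global minimizer, and this persists under bounded perturbations of $y_d$ (Theorem 4.1). We also determine how its worst-case entropy at fixed resolution grows with $1/\alpha$ and with the size of $y_d$ (Corollary 5.5).

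The background is as follows. For the elliptic obstacle problem, strong stationarity conditions go back to Mignot and Puel [11, 12]. In the parabolic case, optimality systems were long derived by regularization, see [1, 9]. Christof [6] proved that the control-to-state map is directionally differentiable and deduced a strong stationarity system from the Bouligand condition $J'(u;\cdot)\ge0$. He obtained the converse implication under additional regularity assumptions. Since then, a system equivalent to Bouligand stationarity has been found for a scalar rate-independent problem [5], and directional differentiability has been extended to bilateral parabolic problems [3].

In this line of work, the Bouligand condition is the benchmark against which multiplier systems are measured. Our results show that the benchmark itself is far from determining the solution of (O), even locally. Moreover, the stationary points that we construct are local minimizers in $L^\infty(Q)$. No strengthening of [6, Theorem 5.5] that rests on uniformly small perturbations of the control can therefore exclude them, whatever its order.

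The closest earlier results known to us are those of Christof and Wachsmuth [8]. For the elliptic problem, they proved unique solvability for subharmonic obstacles and gave examples of strongly stationary points that are not locally optimal. Our Proposition 5.4 adapts their uniqueness argument and is included to complete the dichotomy. Christof and Hafemeyer [7] showed that tracking problems can have several global solutions for suitable desired states and controls. Neither work estimates the dimension or the entropy of the stationary set, and we know of no earlier bounds of this kind. Intervals of critical values are familiar from the counterexamples of Whitney [13] and Kupka [10] to the Morse–Sard property. Here they arise in a standard control problem for open sets of data.

The starting point of our construction is an effect visible in the counterexample of [6, Section 3]: small perturbations of the control are erased while the state is pressed against the obstacle. Consequently, a control that waits for an arbitrary time and then acts optimally is stationary. The main work is to realize this effect independently in many small space-time cylinders, for an arbitrary non-subharmonic obstacle and an arbitrary initial value, next to a global minimizer.

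The paper is organized as follows.

Section 2 fixes the notation, recalls the required results of [6], and provides two comparison lemmas.

Section 3 analyzes delayed controls and gives a first example with an interval of stationary values.

Section 4 contains the lower bounds and the example of infinite dimension.

Section 5 proves the upper bounds and the resulting dichotomy.

Section 6 lists questions that remain open.

## 2. Setting and Preliminaries.

**ASSUMPTION 2.1** (Standing Assumptions for the Problem (O)).

- (i) $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded $C^{1,1}$-domain, and $T>0$.
- (ii) $\psi\in C^2(\overline\Omega)$ satisfies $\psi\le0$ on $\partial\Omega$, and $y_0\in H_0^1(\Omega)$ satisfies $y_0\ge\psi$.
- (iii) $y_d\in L^2(Q)$ and $0<\alpha\le\alpha_0$, where $\alpha_0>0$ is arbitrary but fixed.

We use the abbreviations
$$L:=\partial_t-\Delta,\qquad L^*:=-\partial_t-\Delta,\qquad g:=-\Delta\psi,\qquad z_d:=y_d-\psi.$$
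The symbol $\|\cdot\|_q$ denotes the $L^q$-norm on the space-time set under consideration, and $\Phi$ is the heat kernel, extended by zero to $t\le0$. Inequalities between functions hold almost everywhere.

By a *cylinder* we mean a set $G=(t_1,t_2)\times\omega\subset Q$, where $\omega$ is a ball or $\Omega$. We set
$$X(G):=H^1(t_1,t_2;L^2(\omega))\cap L^2(t_1,t_2;H^2(\omega)).$$
A function $z\in X(G)$ is a *solution for* $u\in L^2(G)$ if
$$z\ge0,\qquad \varphi:=Lz-u+g\ge0,\qquad \varphi z=0\quad\text{in }G.\tag{2.1}$$
Since $Lz$ vanishes a.e. on $\{z=0\}$, every solution satisfies
$$Lz=(u-g)\mathbb 1_{\{z>0\}},\qquad\varphi=(g-u)\mathbb 1_{\{z=0\}}.\tag{2.2}$$

It is classical that the obstacle problem in (O) has a unique solution $y=S(u)\in X(Q)$ for every $u\in L^2(Q)$, see [1, Chapter 4] and also [3, Proposition 4.2]. The function $Z(u):=S(u)-\psi$ satisfies (2.1) in $Q$. Likewise, for each cylinder $G$ and each $u\in L^2(G)$, there is a unique solution $Z_G(u)$ of (2.1) that vanishes on the parabolic boundary of $G$.

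By (2.2), maximal regularity and the Aubin–Lions lemma, $Z$ and $Z_G$ map weakly convergent sequences in $L^2$ to strongly convergent ones. In particular, (O) has a global minimizer. We write $J=F+\frac12\|z_d\|_2^2$ with
$$F(u):=\int_Q\tfrac12Z(u)^2-z_dZ(u)+\tfrac\alpha2u^2,$$
and we define $F_G$ by the same formula with $(G,Z_G)$ in place of $(Q,Z)$.

We need two results of [6]. First, by [6, Theorems 2.3 and 4.1], the map $S:L^2(Q)\to L^2(Q)$ is Lipschitz continuous and directionally differentiable. A control $u$ is *Bouligand stationary* if
$$J'(u;h)=\int_Q(S(u)-y_d)\,S'(u;h)+\alpha uh\ \ge0\qquad\forall h\in L^2(Q).\tag{2.3}$$
We denote the set of these controls by $\Sigma$. Since $J'(u;\cdot)$ is continuous, it suffices to check (2.3) on a dense set of directions.

Second, by [6, Theorem 5.5(I)], every element of $\Sigma$ is *strongly stationary*, i.e., it solves the system [6, (5.3)]. We use only the following two parts of that system. If $\bar u$ is strongly stationary with state $\bar y$ and multiplier $\bar\varphi=L\bar y-\bar u$, then
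$$\int_Q\bar\varphi\bar u=0,\qquad \int_Q(\bar y-y_d)(y-\bar y)+\alpha\bar u\,L(y-\bar y)\ge0,\tag{2.4}$$
where the inequality holds for every state $y=S(u)$ with $\int_Q\bar\varphi(y-\bar y)=0$.

Hausdorff measures $\mathcal H^s$ and Hausdorff dimensions always refer to the $L^2$-distance. For $A\subset L^1(Q)$, we let $\mathcal N(A,\varepsilon)$ be the largest number of elements of $A$ whose mutual $L^1$-distances are at least $\varepsilon$. We call $\log\mathcal N(A,\varepsilon)$ the $L^1$-entropy of $A$ at resolution $\varepsilon$.

The first of our two tools is the usual comparison principle.

**LEMMA 2.2.** *Let $z$ be a solution for $u$ on a cylinder $G$. Suppose that $0\le b\in X(G)$ satisfies $Lb\ge u-g$ in $G$ and $z\le b$ on the parabolic boundary. Then $z\le b$ in $G$.*

*Proof.* On $\{z>b\}$, we have $z>0$ and hence $L(z-b)\le0$. Multiplication by $(z-b)^+$ and integration by parts give $(z-b)^+=0$. $\square$

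In particular, $Z$ and $Z_G$ are order preserving. The choice $b=Z(u_2)+t\|u_1-u_2\|_\infty$ and symmetry give
$$\|Z(u_1)-Z(u_2)\|_\infty\le T\|u_1-u_2\|_\infty.\tag{2.5}$$

The second tool bounds the cost of lowering a control.

**LEMMA 2.3.** *Suppose that $0\le w\in C^\infty(\overline Q)$ satisfies $z_d\le L^*w$ in $Q$. Then, for all controls $u_1\le u_2$,*
$$\tfrac12\|Z(u_1)-z_d\|_2^2\le\tfrac12\|Z(u_2)-z_d\|_2^2+\int_Qw(u_2-u_1).\tag{2.6}$$
*Moreover, every control $u$ satisfies*
$$F(\min(u,w/\alpha))\le F(u)-\tfrac\alpha2\|(u-w/\alpha)^+\|_2^2.\tag{2.7}$$
*The lemma also holds with $(G,Z_G,F_G)$ in place of $(Q,Z,F)$.*

*Proof.* Let $z_i$ and $\varphi_i$ be the solutions and multipliers for $u_i$. The function $\zeta:=z_2-z_1$ is non-negative and vanishes on the parabolic boundary. Since $\{z_2=0\}\subset\{z_1=0\}$, (2.2) gives $\varphi_2\le\varphi_1$, so $L\zeta\le u_2-u_1$. The outer normal derivative of $\zeta$ is non-positive, whence
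$$\int_QwL\zeta-\int_Q\zeta L^*w=\int_\Omega w(T)\zeta(T)-\int_0^T\!\!\int_{\partial\Omega}w\,\partial_\nu\zeta\ \ge0.$$
It follows that
$$\int_Q\tfrac12(z_1^2-z_2^2)+z_d\zeta\le\int_Q\zeta L^*w\le\int_Qw(u_2-u_1),$$
which is (2.6).

Now take $u_2=u$ and $u_1=\min(u,w/\alpha)$. With $k:=(u-w/\alpha)^+=u_2-u_1$, we have $\frac\alpha2(u_1^2-u_2^2)=-wk-\frac\alpha2k^2$. Integrating this identity and adding (2.6) proves (2.7). The proof on $G$ is the same. $\square$

## 3. A First Example.

We begin with a state that starts on a strictly superharmonic obstacle. We work on a general cylinder so that the results can be reused in Section 4.

**ASSUMPTION 3.1** (Assumptions for Lemmas 3.2–3.4). $G=(t_1,t_2)\times\omega$ is a cylinder, $g\ge\gamma$ in $G$ for a constant $\gamma>0$, and $0\le w\in C^\infty(\overline G)$ satisfies $z_d\le L^*w$ in $G$.

In this situation, $Z_G(0)=0$ and $F_G(0)=0$. For $\theta\in[t_1,t_2]$, let
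$$U_\theta:=\{v\in L^2(G)\mid v=0\text{ for }t<\theta\}.$$
We define the set of *delayed minimizers* by
$$\mathcal D_G:=\bigcup_{\theta\in[t_1,t_2]}\operatorname*{arg\,min}_{U_\theta}F_G.$$

**LEMMA 3.2.** *The set $\mathcal D_G$ is compact in $L^2(G)$, and $F_G(\mathcal D_G)=[\min F_G,0]$. Every $v\in\mathcal D_G$ satisfies $v\le w/\alpha$ and $\alpha\|v\|_{L^2(G)}^2\le\|z_d\|_{L^2(G)}^2$.*

*Proof.* The functional $F_G$ is weakly lower semicontinuous and satisfies $F_G(v)\ge\frac\alpha2\|v\|_2^2-\frac12\|z_d\|_2^2$. Hence $V(\theta):=\min_{U_\theta}F_G\le0$ is attained, and the minimizers obey the stated norm bound. Truncation at $w/\alpha$ preserves $U_\theta$, so (2.7) gives $v\le w/\alpha$.

Let $\theta_n\to\theta$, and let $v_n$ minimize $F_G$ on $U_{\theta_n}$. A subsequence converges weakly to some $v\in U_\theta$. For any $\tilde v\in U_\theta$, the functions $\tilde v\mathbb 1_{\{t>\theta_n\}}\in U_{\theta_n}$ converge strongly to $\tilde v$. Along the subsequence, we thus have
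$$F_G(v)\le\liminf F_G(v_n)\le\limsup F_G(v_n)\le F_G(\tilde v).$$
So $v$ is a minimizer on $U_\theta$, and $F_G(v_n)\to F_G(v)$. Since the states converge strongly, $\|v_n\|_2\to\|v\|_2$, and therefore $v_n\to v$.

This shows that $\mathcal D_G$ is compact and that $V$ is continuous. As $V(t_1)=\min F_G$ and $V(t_2)=0$, the remaining assertion follows. $\square$

The next lemma says that the delay constraint cannot be detected by perturbations smaller than $\gamma$.

**LEMMA 3.3.** *For all $v\in\mathcal D_G$ and $h\in L^2(G)$,*
$$F_G(v)\le F_G(v+h)+\int_Gw\,(h-\gamma)^+.\tag{3.1}$$
*In particular, for all $v,\tilde v\in\mathcal D_G$,*
$$|F_G(v)-F_G(\tilde v)|\le\|w\|_\infty\min\Big(\|v-\tilde v\|_1,\ \frac1{4\gamma}\|v-\tilde v\|_2^2\Big).\tag{3.2}$$

*Proof.* Let $v$ be a minimizer on $U_\theta$, and set
$$u_2:=v+h,\qquad u_0:=u_2\mathbb 1_{\{t>\theta\}},\qquad u_1:=u_0+\min(h,\gamma)\mathbb 1_{\{t<\theta\}}.$$
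By Lemma 2.2 with $b=0$, the function $Z_G(u_0)$ vanishes for $t<\theta$. Since $u_1\le g$ there, it is also a solution for $u_1$. Thus $Z_G(u_0)=Z_G(u_1)$.

We have $u_0\in U_\theta$, $\|u_0\|_2\le\|u_2\|_2$ and $0\le u_2-u_1\le(h-\gamma)^+$. Hence (2.6) yields
$$F_G(v)\le F_G(u_0)\le F_G(u_2)+\int_Gw(h-\gamma)^+.$$
For (3.2), use $(s-\gamma)^+\le\min(|s|,s^2/(4\gamma))$ and exchange $v$ and $\tilde v$. $\square$

**LEMMA 3.4.** *If $\min F_G<0$, then $F_G$ has a global minimizer $v_G^*$ such that $F_G(\mathcal D_G\cap U)$ has positive Lebesgue measure for every open $L^2$-neighborhood $U$ of $v_G^*$.*

*Proof.* The sets $F_G(\mathcal D_G\cap U)$ are $\sigma$-compact and hence measurable. Suppose the claim fails. Then the compact set of global minimizers is covered by finitely many open sets $U_k$ for which $F_G(\mathcal D_G\cap U_k)$ is a null set. On the compact set $\mathcal D_G\setminus\bigcup_kU_k$, the functional $F_G$ stays above $\min F_G$ by a positive amount. By Lemma 3.2, finitely many null sets would thus cover an interval. $\square$

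Taking $G=Q$, we obtain our first example.

**THEOREM 3.5.** *Suppose that $\psi=0$ on $\partial\Omega$, $y_0=\psi$, $-\Delta\psi\ge\gamma>0$ and $y_d\in L^\infty(Q)$. Then every number in $[\min J,J(0)]$ equals $J(u)$ for some $u\in\Sigma$ that satisfies $J(u)\le J(u+h)$ whenever $\|h\|_\infty\le\gamma$.*

*Proof.* Here $Z=Z_Q$, and Assumption 3.1 holds with $w=\|z_d\|_\infty(T-t)$. Lemma 3.2 provides the values and (3.1) the minimality. The latter implies (2.3) for all bounded $h$, and hence for all $h\in L^2(Q)$. $\square$

**REMARK 3.6.**

- (i) The interval in Theorem 3.5 is non-degenerate unless the zero control is optimal. For instance, it is non-degenerate for every sufficiently large constant $y_d$.
- (ii) A function on a separable metric space has at most countably many locally minimal values, since each of them is the minimum over a member of a countable base. All but countably many of the values in Theorem 3.5 thus belong to stationary points that are not local minimizers in $L^2(Q)$. The same applies to Theorem 4.1 below.

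## 4. Lower Bounds for the Size of the Stationary Set.

We now return to the general setting of Assumption 2.1. Our main result reads as follows.

**THEOREM 4.1** (Dimension and Entropy of the Stationary Set). *Let $O\subset Q$ be an open set that contains a point at which $\Delta\psi<0$, and let $R>0$. Then there are constants $c,C,\delta,M_0>0$, depending only on $\Omega,T,\psi,y_0,\alpha_0,O$ and $R$, with the following property.*

*For all $\alpha\in(0,\alpha_0]$ and $M\ge M_0$, there exist $\hat y\in C_c^\infty(O)$ and $N\in\mathbb N$ with*
$$\|\hat y\|_\infty\le CM,\qquad N\ge c\,(M/\alpha)^{(d+2)/2},$$
*such that, for every $y_d$ with $\|y_d-\hat y\|_\infty\le R$, the set $\Sigma$ has an $L^2$-compact subset $\Sigma_0$ satisfying:*

- *(I) $J(u)\le J(u+h)$ for all $u\in\Sigma_0$ and all $h$ with $\|h\|_\infty\le\delta$.*
- *(II) $J(\Sigma_0)\supset[\min J,\min J+c\alpha]$.*
- *(III) There is a global minimizer $u^*$ of (O) such that $\mathcal H^{2N}(\Sigma_0\cap U)>0$ for every $L^2$-neighborhood $U$ of $u^*$.*
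- *(IV) $\mathcal N(\Sigma_0,\varepsilon)\ge(c/\varepsilon)^N$ for all $\varepsilon>0$.*

**REMARK 4.2.**

- (i) The set $O$ may be arbitrarily small and $R$ arbitrarily large. Adding the single smooth function $\hat y$ to any desired state bounded by $R$ produces (I)–(IV). Note that $\hat y$ depends on $\alpha$ and $M$.
- (ii) Each $u\in\Sigma_0$ minimizes $J$ globally on the closed convex set $\mathcal U_{ad}:=\{v\mid\|v-u\|_\infty\le\delta\}$, and $\mathbb R^+(\mathcal U_{ad}-u)$ is dense in $L^2(Q)$. This density is the hypothesis on the admissible set in [6, Theorem 5.5(I)]. Hence any optimality condition that is necessary under that hypothesis, and that does not refer to $\mathcal U_{ad}$, holds on all of $\Sigma_0$.

The proof places $N$ independent copies of the situation of Section 3 inside $O$. We separate them by compactly supported supersolutions, a classical device for parabolic variational inequalities, cf. [4].

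Let $P_r:=(-r^2,r^2)\times B_r(0)$. Fix a non-zero $\phi\in C_c^\infty(P_1)$ with $0\le\phi\le1$, and set
$$\Lambda:=\big(1+7|P_1|+\|L\phi\|_2^2\big)\big/\|\nabla\phi\|_2^2.$$
There exist $\ell\ge2$ and $0\le\beta\in C_c^\infty(P_\ell)$ with
$$L\beta\ge\Lambda\phi-\tfrac12.$$
To see this, take $0\le\xi\in C_c^\infty(P_1)$ with $\xi=1$ on $P_{1/2}$, and put $\beta:=\Lambda\,\xi(t/\ell^2,x/\ell)\,(\Phi*\phi)$. Since $\Phi*\phi$ and its spatial gradient are bounded, $L\beta=\Lambda\phi+O(1/\ell)$ uniformly.

A *cell* of size $r$ and level $\gamma>0$ is a cylinder $G=(t_0,x_0)+P_{\ell r}$ such that $r^4\le\alpha$ and $\gamma\le g\le2\gamma$ in $G$. With each cell we associate the functions
$$w_G:=\alpha\gamma\Lambda\,\phi\Big(\frac{t-t_0}{r^2},\frac{x-x_0}r\Big),\qquad\beta_G:=\gamma r^2\beta\Big(\frac{t-t_0}{r^2},\frac{x-x_0}r\Big).$$
Both belong to $C_c^\infty(G)$, and
$$L\beta_G\ge w_G/\alpha-\gamma/2.\tag{4.1}$$
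By Lemma 2.2, this implies
$$v\le w_G/\alpha+g/2\ \text{ in }G\quad\Longrightarrow\quad Z_G(v)\le\beta_G.\tag{4.2}$$
We call the cell *adapted* if
$$L^*w_G-2\alpha\gamma r^{-2}\le z_d\le L^*w_G\quad\text{in }G.\tag{4.3}$$

**LEMMA 4.3.** *An adapted cell satisfies Assumption 3.1 with $w=w_G$, and*
$$\min F_G\le-\alpha\gamma^2r^{d+2}.$$

*Proof.* Only the estimate requires a proof. Put
$$\zeta:=\frac{r^2}{\alpha\Lambda}w_G,\qquad v:=(L\zeta+g)\mathbb 1_{(t_0,x_0)+P_r}.$$
Then (2.1) shows that $Z_G(v)=\zeta$. By rescaling, (4.3) and $r^4\le\alpha$, we have
$$
\begin{aligned}
\tfrac12\int_G\zeta^2&\le\alpha\gamma^2r^{d+2}\,\tfrac12|P_1|,\\
-\int_Gz_d\zeta&\le\alpha\gamma^2r^{d+2}\big(2|P_1|-\Lambda\|\nabla\phi\|_2^2\big),\\
\tfrac\alpha2\int_Gv^2&\le\alpha\gamma^2r^{d+2}\big(\|L\phi\|_2^2+4|P_1|\big).
\end{aligned}
$$
In the second line, we used $\int\phi L^*\phi=\|\nabla\phi\|_2^2$. Summing and inserting the definition of $\Lambda$ gives the claim. $\square$

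**LEMMA 4.4.** *Let $G_1,\dots,G_N$ be disjoint adapted cells, and regard $\mathcal D:=\prod_i\mathcal D_{G_i}$ as a subset of $L^2(\bigcup_iG_i)$. Then $\mathcal H^{2N}(\mathcal D\cap U)>0$ for every neighborhood $U$ of $v^*:=(v^*_{G_1},\dots,v^*_{G_N})$.*

*Proof.* Define $E(v):=(F_{G_i}(v_i))_{i=1}^N$. By (3.2), there is a constant $K$ with
$$|E(v)-E(\tilde v)|\le K\|v-\tilde v\|_2^2\qquad\forall v,\tilde v\in\mathcal D.$$
Since $U$ contains a product of neighborhoods, Lemmas 3.4 and 4.3 show that $E(\mathcal D\cap U)$ contains a set of $N$-dimensional Lebesgue measure $\lambda>0$. Every countable cover $\{A_k\}$ of $\mathcal D\cap U$ therefore satisfies $\lambda\le(2K)^N\sum_k(\operatorname{diam}A_k)^{2N}$. $\square$

We now define the data in Theorem 4.1. Choose $(t_*,x_*)$, $\rho>0$ and $\gamma>0$ such that the cylinders $D_k:=(t_*,x_*)+P_{k\rho}$ satisfy
$$\overline{D_6}\subset O,\qquad\gamma\le g\le2\gamma\ \text{ in }D_6.$$
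For $k=1,\dots,5$, fix $\chi_k\in C_c^\infty(D_{k+1})$ with $0\le\chi_k\le1$ and $\chi_k=1$ on $D_k$. Until the end of the proof, all constants are independent of $\alpha$, $M$ and $y_d$, and $M_0$ is increased finitely many times.

Put $r:=(\alpha\gamma/M)^{1/2}$. If $M_0$ is large, then $r^4\le\alpha$, and $D_1$ contains disjoint cells $G_1,\dots,G_N$ of size $r$ and level $\gamma$ with
$$Nr^{d+2}\ge c_0>0.\tag{4.4}$$
We abbreviate $F_i:=F_{G_i}$ and define
$$W:=\sum_{i=1}^Nw_{G_i},\qquad\hat y:=L^*W-M\chi_4.$$
Then $\|\hat y\|_\infty\le(\Lambda\|L^*\phi\|_\infty+1)M$, and (4.4) gives the asserted bound on $N$.

Suppose from now on that $\|y_d-\hat y\|_\infty\le R$. Then
$$z_d=L^*W-M\chi_4+f,\qquad\|f\|_\infty\le R':=R+\|\psi\|_\infty.\tag{4.5}$$
Since $M=\alpha\gamma r^{-2}$, all cells are adapted once $M_0\ge R'$.

For $u\in L^2(Q)$ and $v=(v_i)\in\prod_iL^2(G_i)$, let $u[v]$ be the control that equals $v_i$ on $G_i$ and $u$ elsewhere. The next lemma gives a criterion for the cells to decouple from each other and from the rest of $Q$.

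**LEMMA 4.5.** *There is a constant $\varepsilon_1>0$ with the following property. Suppose that $u\in L^2(Q)$ satisfies*
$$u\le W/\alpha+\gamma/2\ \text{ in }D_3,\qquad\int_{D_3\setminus D_1}Z(u)\le2\varepsilon_1,\tag{4.6}$$
*and that $v_i\le w_{G_i}/\alpha$ for all $i$. Then $Z(u[v])=Z(u)$ outside the cells, and*
$$J(u[v])-J(u)=\sum_{i=1}^N\big(F_i(v_i)-F_i(u|_{G_i})\big).\tag{4.7}$$

*Proof.* Put $z:=Z(u)$ and $A:=D_3\setminus\overline{D_1}$. By (2.2) and (4.6), $Lz\le0$ in $A$. Fix $0\le\xi\in C_c^\infty(A)$ with $\xi=1$ near $\partial D_2$. Then
$$\xi z=\Phi*L(\xi z)\le\Phi*\big(z(\partial_t\xi+\Delta\xi)-2\operatorname{div}(z\nabla\xi)\big).$$
The derivatives of $\xi$ vanish near $\partial D_2$, and $\Phi$ is smooth away from the origin. Hence $z\le C_1\varepsilon_1$ in a neighborhood of $\partial D_2$, where $C_1$ depends only on $\xi$.

Choose $\varepsilon_1$ such that $C_1\varepsilon_1\|L\chi_1\|_\infty\le\gamma/2$, and consider
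$$b:=C_1\varepsilon_1(1-\chi_1)+\sum_i\beta_{G_i}.$$
We have $Lb\ge W/\alpha-\gamma/2\ge u-g$ in $D_2$. In $D_1$ this follows from (4.1), and in $D_2\setminus D_1$ from the choice of $\varepsilon_1$. Lemma 2.2 gives $z\le b$ in $D_2$, so $z\le\beta_{G_i}$ in $G_i$.

Thus $z|_{G_i}$ has compact support in $G_i$ and equals $Z_{G_i}(u|_{G_i})$. By (4.2), $Z_{G_i}(v_i)$ has compact support in $G_i$ as well. Replacing $z|_{G_i}$ by $Z_{G_i}(v_i)$ for each $i$ therefore produces an element of $X(Q)$ with unchanged boundary and initial values. It is a solution for $u[v]$, so it equals $Z(u[v])$. Both assertions follow. $\square$

**LEMMA 4.6.** *If $M_0$ is large enough, every global minimizer $\bar u$ of (O) satisfies*
$$\bar u\le W/\alpha\ \text{ in }D_3,\qquad\int_{D_3}Z(\bar u)\le\varepsilon_1.$$

*Proof.* The function $w_0:=R'(T-t)(1-\chi_3)$ is non-negative and vanishes in $D_3$. Outside $D_4$, it satisfies $L^*w_0=R'$. In $D_4$, we have $L^*w_0\ge R'-M$ if $M_0$ is large. By (4.5), $z_d\le L^*(W+w_0)$ in $Q$, and (2.7) gives $\bar u\le(W+w_0)/\alpha$. This proves the first assertion.

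For the second, put $z^0:=(1-\chi_5)Z(0)$ and $u^0:=Lz^0+g$. Then $Z(u^0)=z^0$, and $z^0$ vanishes on the support of $\hat y$. Hence
$$F(\bar u)\le F(u^0)=\int_Q\tfrac12(z^0)^2-fz^0+\tfrac\alpha2(u^0)^2\le C_2.$$
On the other hand, $\bar z:=Z(\bar u)$ satisfies $L\bar z\le W/\alpha$ in $D_1$ by (2.2). It follows that
$$\int_Q\bar zL^*W=\int_QWL\bar z\le\alpha_0\gamma^2\Lambda^2|Q|.$$
Using (4.5) and $\frac12\bar z^2-f\bar z\ge-\frac12f^2$, we obtain
$$F(\bar u)\ge M\int_{D_4}\bar z-\big(\tfrac12R'^2+\alpha_0\gamma^2\Lambda^2\big)|Q|.$$
So $\int_{D_4}\bar z\le C_3/M$, which is at most $\varepsilon_1$ for large $M_0$. $\square$

*Proof of Theorem 4.1.* Fix a global minimizer $\bar u$, and put $\bar v_i:=\bar u|_{G_i}$. With $\mathcal D$ and $v^*$ as in Lemma 4.4, define
$$\Sigma_0:=\{\bar u[v]\mid v\in\mathcal D\},\qquad u^*:=\bar u[v^*].$$
The set $\Sigma_0$ is compact by Lemma 3.2. Lemmas 3.2, 4.5 and 4.6 give
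$$J(\bar u[v])=\min J+\sum_i\big(F_i(v_i)-F_i(\bar v_i)\big)\qquad\forall v\in\mathcal D.\tag{4.8}$$
For $v=v^*$, no summand is positive, so all summands vanish. Thus $F_i(\bar v_i)=\min F_i$, and $u^*$ is a global minimizer.

Ad (I): Let $u=\bar u[v]\in\Sigma_0$ and
$$\|h\|_\infty\le\delta:=\min\big(\gamma/2,\ \varepsilon_1/(T|Q|)\big).$$
We have $u\le W/\alpha$ in $D_3$ and $Z(u)=Z(\bar u)$ outside $D_1$. By (2.5) and Lemma 4.6, $u+h$ satisfies (4.6). We may therefore apply (4.7) to $u+h$ and $\bar v$, which gives
$$\min J\le J((u+h)[\bar v])=J(u+h)+\sum_i\big(F_i(\bar v_i)-F_i(v_i+h|_{G_i})\big).$$
Together with (4.8) and (3.1), this yields
$$J(u+h)-J(u)\ge\sum_i\big(F_i(v_i+h|_{G_i})-F_i(v_i)\big)\ge0.$$
This proves (I). Since $L^\infty(Q)$ is dense in $L^2(Q)$, it also proves $\Sigma_0\subset\Sigma$.

Ad (II): By (4.8) and Lemma 3.2, $J(\Sigma_0)$ is an interval with left endpoint $\min J$ and length $\sum_i|\min F_i|$. By Lemma 4.3 and (4.4), this length is at least $c_0\gamma^2\alpha$.

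Ad (III): The map $v\mapsto\bar u[v]$ is an isometry, so Lemma 4.4 applies.

Ad (IV): For each $s\in[0,1]^N$, Lemmas 3.2 and 4.3 provide $u_s\in\Sigma_0$ with $F_i(u_s|_{G_i})=-\alpha\gamma^2r^{d+2}s_i$ for all $i$. From (3.2), $\|w_{G_i}\|_\infty\le\alpha\gamma\Lambda$ and (4.4), we get
$$\|u_s-u_{\tilde s}\|_1\ge\frac{c_1}N\,|s-\tilde s|_{\ell^1},\qquad c_1:=c_0\gamma/\Lambda.$$
Take a maximal subset of $[0,1]^N$ with mutual $\ell^1$-distances at least $N\varepsilon/c_1$. The $\ell^1$-balls of this radius around its points cover the cube, and each has volume
$$(2N\varepsilon/c_1)^N/N!\le(2e\varepsilon/c_1)^N.$$
The subset thus has at least $(c_1/(2e\varepsilon))^N$ elements, and the corresponding controls are $\varepsilon$-separated in $L^1(Q)$. $\square$

With infinitely many cells, the same method shows that smoothness of the data gives no finite bound on the dimension.

**THEOREM 4.7** (An Example of Infinite Dimension). *Let $\Omega$ be the unit ball in $\mathbb R^d$, $d\ge1$, and let $T,\alpha>0$. There exist $\psi=y_0\in C^\infty(\overline\Omega)$, $y_d\in C^\infty(\overline Q)$ and a global minimizer $u^*$ of (O) such that $\Sigma\cap U$ has infinite Hausdorff dimension for every $L^2$-neighborhood $U$ of $u^*$.*

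*Proof.* Let $g(x):=e^{-1/|x|}$ with $g(0):=0$. Let $\psi=y_0$ solve $-\Delta\psi=g$ with zero boundary values. Consider the cylinders
$$G_i:=(T/2,\ e_1/i)+P_{\ell r_i},\qquad r_i:=i^{-3},$$
where $e_1$ is the first unit vector. The oscillation of $1/|x|$ on $G_i$ is $O(1/i)$. For $i\ge i_0$ with $i_0$ large, the $G_i$ are therefore disjoint cells of level $\gamma_i:=\inf_{G_i}g\le e^{-i}$.

The levels decay faster than any power of $r_i$, so $W:=\sum_iw_{G_i}$ and $b:=\sum_i\beta_{G_i}$ are smooth. Set $y_d:=\psi+L^*W$. Then every cell is adapted.

If $u\le W/\alpha+g/2$ in $Q$, then $Lb\ge u-g$ by (4.1), and Lemma 2.2 gives $Z(u)\le b$. For such $u$, it follows that
$$F(u)=\sum_{i\ge i_0}F_{G_i}(u|_{G_i})+\frac\alpha2\int_{Q\setminus\bigcup_iG_i}u^2.\tag{4.9}$$

Given $v_i\in\mathcal D_{G_i}$ for all $i\ge i_0$, let $u_v$ equal $v_i$ on $G_i$ and zero elsewhere. By Lemma 3.2, $u_v\in L^2(Q)$ and $u_v\le W/\alpha$. Since $g/2\le\gamma_i$ in $G_i$, (4.9) and (3.1) give
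$$F(u_v+h)\ge F(u_v)\qquad\text{whenever }|h|\le g/2.$$
The positive multiples of such $h$ are dense in $L^2(Q)$, so $u_v\in\Sigma$.

By (2.7), formula (4.9) applies to all global minimizers. Hence the control $u^*$ obtained from $v_i=v^*_{G_i}$ is a global minimizer. Varying $N$ of its components and applying Lemma 4.4 gives $\mathcal H^{2N}(\Sigma\cap U)>0$ for every $N$. $\square$

## 5. Upper Bounds.

We next show that, at fixed resolution, the dependence of the entropy bound in Theorem 4.1(IV) on $M$ and $\alpha$ is optimal.

**THEOREM 5.1** (Upper Bound for the Entropy). *There is a constant $C$, depending only on $\Omega,T,\psi,y_0$ and $\alpha_0$, such that*
$$\log\mathcal N(\Sigma,\varepsilon)\le C\Big(\frac{1+\|y_d\|_2}{\alpha\varepsilon}\Big)^{(d+2)/2}$$
*for all $y_d\in L^2(Q)$, $\alpha\in(0,\alpha_0]$ and $\varepsilon>0$.*

The proof uses the set
$$\mathcal B:=\Big\{u\in L^1(Q)\ \Big|\ \Big|\int_QuL\zeta\Big|\le\|\zeta\|_\infty\quad\forall\zeta\in C_c^\infty(\mathbb R^{d+1})\Big\}.$$

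**LEMMA 5.2.** *There is a constant $C$, with the same dependencies as in Theorem 5.1, such that $\Sigma\subset C\alpha^{-1}(1+\|y_d\|_2)\,\mathcal B$.*

*Proof.* Let $u\in\Sigma$ and $z:=Z(u)$. We first bound $z-z_d$ uniformly in $\alpha$. Let $b\in X(Q)$ solve $Lb=0$ with initial value $y_0-\psi$ and lateral boundary values $-\psi$. Then $b\ge0$, and $b=z$ on the parabolic boundary.

For $0<\tau<1$, the function $(1-\tau)z$ is a solution for $u-\tau Lz$, with the same multiplier as $z$. Two applications of Lemma 2.2 give
$$(1-\tau)z\le Z(u-\tau Lz)\le(1-\tau)z+\tau b.$$
Thus $S'(u;-Lz)=k-z$ for some $k$ with $0\le k\le b$. By (2.2), we also have $uLz\ge-g^2/4$. Condition (2.3) with $h=-Lz$ now yields
$$\|z-z_d\|_2^2\le\int_Q(z-z_d)(k-z_d)+\tfrac{\alpha_0}4\|g\|_2^2,$$
and hence $\|z-z_d\|_2\le C(1+\|y_d\|_2)$.

Next, let $\zeta\in C_c^\infty(\mathbb R^{d+1})$. For every control $\tilde u$, Lemma 2.2 gives
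$$Z(\tilde u+L\zeta)\le Z(\tilde u)+\zeta+\|\zeta\|_\infty.$$
Exchanging the roles of the two controls, we obtain $\|Z(\tilde u+L\zeta)-Z(\tilde u)\|_\infty\le2\|\zeta\|_\infty$. Consequently, $\|S'(u;\pm L\zeta)\|_\infty\le2\|\zeta\|_\infty$, and (2.3) implies
$$\alpha\Big|\int_QuL\zeta\Big|\le2\|z-z_d\|_1\|\zeta\|_\infty.$$
Together with the bound on $z-z_d$, this proves the claim. $\square$

The entropy of $\mathcal B$ can be estimated by piecewise polynomial approximation, following the method of Birman and Solomyak [2].

**LEMMA 5.3.** *There is a constant $C=C(Q)$ with $\log\mathcal N(\mathcal B,\varepsilon)\le C\varepsilon^{-(d+2)/2}$ for all $\varepsilon>0$.*

*Proof.* Extend $u\in\mathcal B$ by zero. Then $m:=L^*u$ is a measure on $\overline Q$ of total variation at most one. Since $u$ has compact support, $u=\check\Phi*m$, where $\check\Phi(t,x):=\Phi(-t,x)$. In particular, $\|u\|_1\le T$, so we may assume $\varepsilon\le2T$.

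For $n\ge0$, put $\sigma:=2^{-n}$ and consider the grid with time step $\sigma^2$ and spatial mesh size $\sigma$. Let $X_n\subset L^1(Q)$ consist of the functions that are polynomials of degree at most two on each grid box. These spaces are nested, and $\dim X_n\le C2^{n(d+2)}$.

Fix $a\in\overline Q$, and let $\varrho$ be the distance to $a$ in the parabolic metric $|t|^{1/2}+|x|$. We approximate $\check\Phi(\cdot-a)$ by an element of $X_n$ as follows.

On the boxes that meet $\{\varrho<\sigma\}$, we use the zero polynomial. These boxes lie in a time interval of length $C\sigma^2$, so they contribute an $L^1$-error of at most $C\sigma^2$.

On every other box, we use a Taylor polynomial of degree two. Since
$$|\partial_t^j\nabla^l\check\Phi(\cdot-a)|\le C\varrho^{-d-2j-l},$$
the pointwise error is at most $C\sigma^3\varrho^{-d-3}$. The integral of this bound over $\{\varrho\ge\sigma\}$ is again $C\sigma^2$.

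The distance to $X_n$ is a continuous seminorm on $L^1(Q)$. Integrating with respect to $m$, we thus find for each $u\in\mathcal B$ functions $u_n\in X_n$ with $\|u-u_n\|_1\le C4^{-n}$. With $u_{-1}:=0$, the differences $u_k-u_{k-1}$ lie in the ball of radius $C4^{-k}$ in $X_k$.

For $k\le n$, this ball can be covered by $(3\cdot8^{n-k})^{\dim X_k}$ balls of radius $C4^{-n}2^{k-n}$. Taking sums of their centers covers $\mathcal B$ by balls of radius $C4^{-n}$. The logarithm of the number of these balls is at most
$$C\sum_{k=0}^n2^{k(d+2)}(1+n-k)\le C2^{n(d+2)}.$$
The claim follows by choosing the smallest $n$ for which their diameter is less than $\varepsilon$. $\square$

Theorem 5.1 follows from Lemmas 5.2 and 5.3 by scaling. It remains to treat the obstacles excluded in Theorem 4.1. Here we adapt the elliptic argument of [8].

**PROPOSITION 5.4.** *If $\Delta\psi\ge0$ in $\Omega$, then (O) has exactly one strongly stationary point, and this point is the global minimizer.*

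*Proof.* A global minimizer exists and is strongly stationary. Let $\bar u$ be any strongly stationary point. By (2.2) and (2.4),
$$\|\bar\varphi\|_2^2=\int_Q\bar\varphi(g-\bar u)=\int_Q\bar\varphi g\le0.$$
Hence $\bar\varphi=0$ and $\bar u=L\bar y$, and the inequality in (2.4) holds for every state $y=S(u)$.

Every state satisfies $|Ly|\le|u|$, because $Ly=u$ on $\{y>\psi\}$ and $u\le Ly=g\le0$ on $\{y=\psi\}$. Therefore
$$J(u)\ge\tfrac12\|y-y_d\|_2^2+\tfrac\alpha2\|Ly\|_2^2\ge J(\bar u)+\tfrac12\|y-\bar y\|_2^2.$$
So $\bar u$ is optimal, and all strongly stationary points have the same state. As $\bar u=L\bar y$, they coincide. $\square$

To summarize, define the worst-case entropy
$$\mathcal E(M,\alpha,\varepsilon):=\sup_{\|y_d\|_\infty\le M}\log\mathcal N(\Sigma,\varepsilon).$$

**COROLLARY 5.5** (Dichotomy). *Under Assumption 2.1, exactly one of the following alternatives holds.*

- *(I) The obstacle is subharmonic, and $\Sigma$ is a singleton for all $\alpha$ and $y_d$.*
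- *(II) The obstacle is not subharmonic, and there are $c,C,M_1>0$ and $\varepsilon_0\in(0,1)$ such that*
$$c\Big(\frac M\alpha\Big)^{(d+2)/2}\log\frac1\varepsilon\ \le\ \mathcal E(M,\alpha,\varepsilon)\ \le\ C\Big(\frac M\alpha\Big)^{(d+2)/2}\varepsilon^{-(d+2)/2}$$
*for all $M\ge M_1$, $0<\alpha\le\alpha_0$ and $0<\varepsilon\le\varepsilon_0$. The lower bound also holds if the supremum is restricted to $y_d\in C_c^\infty(Q)$.*

*Proof.* Part (I) is Proposition 5.4, and the upper bound in (II) is Theorem 5.1. For the lower bound, let $c<1$ and $C$ be the constants of Theorem 4.1 for $O=Q$ and $R=1$. Apply that theorem with $M/C$ in place of $M$, and take $y_d=\hat y$. Finally, use $\log(c/\varepsilon)\ge\frac12\log(1/\varepsilon)$ for $\varepsilon\le c^2$. $\square$

## 6. Concluding Remarks and Open Questions.

For subharmonic obstacles, the system of [6] characterizes the solution of (O) and needs no improvement. For all other obstacles, there are open sets of desired states for which even a system equivalent to Bouligand stationarity has a high-dimensional set of solutions next to a global minimizer. By Theorem 4.1(I), a condition that removes these points must use perturbations that are small in $L^2(Q)$ without being small in $L^\infty(Q)$.

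Three questions remain open. First, the bounds in Corollary 5.5 agree in $M$ and $\alpha$ but not in $\varepsilon$, and we do not know the correct dependence on the resolution. Second, our upper bound concerns Bouligand stationary points, and we have not estimated the possibly larger solution set of [6, (5.3)] from above. Third, the proof of Theorem 4.7 uses a zero of infinite order of $\Delta\psi$. We do not know whether $\Sigma$ has finite dimension when $y_d$ is bounded and $-\Delta\psi$ is bounded below by a positive constant.
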